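# Calibration by triple correlation: a square-root pixel threshold for generic band-limited cameras under uniform motion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Calibration by correlation finds the direction of each pixel of a camera that is waved around. We show that the same experiment can calibrate a camera whose pixels have no direction. Each pixel is an unknown linear functional of the luminance on the visual sphere, of known bandwidth $L$, and so has $N=(L+1)^2$ unknown coefficients. The attitude is uniformly distributed and unobserved, and the scene is unknown and may change at every frame. For $L\ge30$ and $n\ge36L$ pixels, we prove that the triple correlations of distinct pixels determine almost every such camera, for almost every scene bispectrum. The only ambiguities are a rotation and an isotropic filter shared by all pixels, and both are unavoidable. The order $\sqrt N$ is optimal: with $n\le2L$ pixels, moments of order at most three are insufficient, and for a family of environments whose bispectra fill an open set, so is the whole distribution of a frame. From $T$ independent frames the error is generically of order $T^{-1/2}$. When the pixels span all $N$ modes and the scene statistics satisfy explicit nondegeneracy conditions, we also give a non-iterative polynomial-time algorithm.

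**Index Terms**—intrinsic camera calibration, lensless cameras, point-spread function, bispectrum, observability

## 1 INTRODUCTION

Geometric calibration assigns a line of sight to each pixel. This is inadequate when light reaches the sensor through a diffuser, a mask or a random lens, because a pixel then responds to a large part of the visual sphere. Calibrating such a camera means finding the whole sensitivity function of every pixel. We ask whether this can be done without knowing what the camera looks at or where it points.

*Established techniques:* Random-lens and diffuser cameras are calibrated by showing them known patterns or point sources [3, 4]. Non-parametric self-calibration dispenses with the pattern, but it needs optical flow or image matches, and one ray per pixel [5, 6]. There are blind methods for lens blur [7], for convolution with an unknown occluder [8], and for general light transport [9]. They rely on structural or learned priors.

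*Calibration by correlation:* Grossmann *et al.* [2] recovered pixel directions from pairwise statistics of the pixel streams, using a previously measured relation between similarity and angle. Censi and Scaramuzza [1] observed that a uniformly distributed attitude makes every pairwise statistic a function of the angle. They showed that this function need not be known, provided that it is monotonic. We keep their hypothesis on the motion and drop the hypothesis that a pixel samples one direction.

*Recovery from invariants:* Third moments are the standard tool for recovering a signal seen under random rotations [10, 11]. That theory takes the measurement operator to be known, as do the results on compressed high-order spectra [12] and on learning invariant signal sets from incomplete measurements [13]. Independent component analysis does recover an unknown operator, but it requires independent sources [14], which the harmonic coefficients of a scene generally are not. Efe and Ozakin [15] learn a hidden one-parameter symmetry from linearly transformed data by numerical optimization. We know of no earlier theorem that identifies a general operator with fewer outputs than inputs from the isotropy of an unknown input.

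*Contribution:* Our main result, Theorem 6, is that $36L$ pixels suffice to determine a generic camera of bandwidth $L\ge30$ in a generic isotropic environment, up to a rotation and an isotropic filter. Each frame then measures a vanishing fraction of the $N$ scene coefficients, yet all $N$ coefficients of each pixel are recovered. Proposition 3 shows that only the constant 36 can be improved. The theorem is an observability result. Our efficient algorithm needs $n\ge N$, and we report no experiments.

*Paper outline:* Section 2 states the problem, and Section 3 proves the lower bound. Section 4 gives the observability analysis. Section 5 treats finite data, and Section 6 describes the algorithm. Appendix A proves the main theorem.

## 2 PROBLEM FORMULATION

Let $H_\ell$ be the space of real spherical harmonics of degree $\ell$, and let
$$V=H_0\oplus\dots\oplus H_L,\qquad N=\dim V=(L+1)^2,$$
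with the $L^2$ inner product. Write $e$ for the positive constant function of unit norm. A *camera* is a tuple $a=(a_1,\dots,a_n)\in V^n$, where $a_i$ is the sensitivity of the $i$-th pixel as a function of direction. The bandwidth $L$ models the finite resolution of the optics. Since the camera cannot see higher degrees, we replace each scene by its projection on $V$.

An *environment* is the law of a random scene $h\in V$ with finite third moments. The camera sees $x=Rh$, where $R$ is uniform in $\mathrm{SO}(3)$ and independent of $h$. A frame is
$$y_i=\langle a_i,x\rangle+\nu_i,\qquad i=1,\dots,n.$$
Given $x$, the noises $\nu_i$ are independent with mean zero. They have finite third moments, and their laws may be unknown and depend on $x$.

The *bispectrum* of the environment is
$$B(f,g,z)=\mathbb E\{\langle f,x\rangle\langle g,x\rangle\langle z,x\rangle\}.$$
It belongs to the space $\mathcal I$ of rotation-invariant symmetric trilinear forms on $V$. We write $B_h$ for the bispectrum of a fixed scene $h$. The noise drops out of the *triple correlations* of distinct pixels:
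$$Y_{ijk}=\mathbb E\{y_iy_jy_k\}=B(a_i,a_j,a_k),\qquad i<j<k.\tag{1}$$

**Problem 1.** Given the numbers (1), recover the camera $a$ without knowing $B$.

We consider three kinds of prior information about $B$.

**Definition 2.** An *environment model* is one of the following polynomial maps $\tau:\mathbb R^s\to\mathcal I$.

- *Unrestricted:* $\tau$ is the identity of $\mathcal I$.
- *Mirror-symmetric:* $\tau$ is the inclusion of the $\mathrm O(3)$-invariant forms.
- *$K$ static scenes,* for any fixed $K\ge1$: $\tau(h_1,\dots,h_K)=\frac1K\sum_kB_{h_k}$.

The first model assumes nothing about the scenes. Throughout, "almost every" refers to Lebesgue measure. Positive sensitivities form an open set, and the bispectra of positive scenes contain an open set (Proposition 3). Statements about almost every camera and bispectrum therefore apply to physical ones.

## 3 WHEN ARE CORRELATIONS NOT ENOUGH?

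By Schur's lemma, $\mathbb E\{xx^{\mathsf T}\}$ is a scalar on each $H_\ell$. Pairwise correlations are thus unchanged if the harmonic components of all pixels are transformed by arbitrary orthogonal maps of $H_1,\dots,H_L$. No number of pixels repairs this, so third moments are the first that can work. They too fail if the pixels are too few.

**Proposition 3.** *Let $L\ge6$ and $1\le n\le2L$, and consider noiseless frames.*

*(i) In every environment, almost every camera lies on a manifold of dimension greater than $L+4$ of cameras with the same moments of order at most three.*

*(ii) There is a nonempty open subset of $\mathcal I$ each of whose elements is the bispectrum of an environment of bounded positive scenes in which these manifolds can be chosen to preserve the whole distribution of a frame.*

*Proof:* The moments are $n(n^2+6n+11)/6$ polynomials in the $nN$ coordinates of $a$. Their Jacobian has locally constant rank at almost every $a$. There the level set is locally a manifold of dimension at least
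$$n\Big(N-\frac{n^2+6n+11}6\Big)\ge\frac{L^2}3-\frac56>L+4.$$

For (ii), let $\xi$ have density proportional to $1+p$ on the unit ball of $V$, where $p$ is a small odd polynomial of degree at most three. The second moment of $\xi$ does not depend on $p$. The map from $p$ to the first and third moments is linear and equivariant, and it is bijective because its matrix is a Gram matrix of monomials. So for every small $\beta\in\mathcal I$ there is a rotation-invariant $p$ giving mean zero and third moment $\beta$. Put $x=\mu e+\xi$, with a fixed $\mu$ large enough to make $x$ positive. The bispectrum of $x$ is $\beta$ plus a fixed form, and so ranges over an open set.

Suppose that the $a_i$ are linearly independent. The frame is then an affine function of the coordinates $\zeta\in\mathbb R^n$ of $\xi$ in an orthonormal basis of their span. If we take the Gram–Schmidt basis, this function is determined by the mean and covariance of the frame. Integrating out the other coordinates shows that $\zeta$ has density proportional to
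$$(1-|\zeta|^2)^{(N-n)/2}\,(1+q(\zeta)),$$
with $q$ odd and of degree at most three. As before, $q$ is determined by the first and third moments of $\zeta$. Hence the moments of order at most three determine the law of the frame, and (i) applies. ∎

## 4 OBSERVABILITY ANALYSIS

We first describe two symmetries, and then state that generically there are no others.

*Rotations:* Rotating all the $a_i$ together leaves the law of a frame unchanged.

*Filters:* An isotropic blur in the camera cannot be told from the same blur in the world.

**Definition 4.** A *filter* is a linear map of $V$ that multiplies each $H_\ell$ by a nonzero scalar.

**Definition 5.** Let $G$ be the group of products of a rotation and a filter. Cameras $a$ and $a'$ are *equivalent* if there is $S\in G$ such that $a'_i=Sa_i$ for all $i$.

If $x$ is isotropic, so is $S^{-\mathsf T}x$, and $\langle Sa_i,S^{-\mathsf T}x\rangle=\langle a_i,x\rangle$. Equivalent cameras therefore cannot be distinguished. The group $G$ has dimension $L+4$, against $nN$ unknowns in the camera. The ambiguities of Proposition 3 are too large to be explained by $G$.

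*Main result:*

**Theorem 6.** *Let $L\ge30$ and $n\ge36L$, and fix an environment model $\tau$. Almost every $(\eta,a)\in\mathbb R^s\times V^n$ has the following property. If $(\eta',a')\in\mathbb R^s\times V^n$ is any pair with*
$$\tau(\eta')(a'_i,a'_j,a'_k)=\tau(\eta)(a_i,a_j,a_k)\quad\text{for all }i<j<k,$$
*then $a'$ is equivalent to $a$.*

*Proof:* See Appendix A. ∎

Uniqueness is global, and the competing pair need not be generic. It must belong to the same model, which is no restriction in the unrestricted model. Special families of cameras, such as exactly shift-invariant ones, have measure zero, and the theorem makes no claim about them. Table 1 summarizes the results.

**Table 1: Observability up to $G$**

| Pixels | Data | Cameras | Outcome |
|---|---|---|---|
| $n\le2L$, $L\ge6$ | moments of order $\le3$ | almost every | unobservable in every environment (Prop. 3) |
| $n\le2L$, $L\ge6$ | law of a frame | almost every | unobservable in the environments of Prop. 3(ii) |
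| $n\ge36L$, $L\ge30$ | triples of distinct pixels | almost every | observable for almost every $\eta$ (Thm. 6) |
| $n\ge N$ | all second and third moments | every one that spans $V$ | computable in nondegenerate environments (Prop. 8) |

## 5 MEASURING PERFORMANCE

An error score should not penalize the symmetries, so we use
$$\operatorname{err}(\hat a,a)=\inf_{S\in G}\max_i\|S\hat a_i-a_i\|.$$

**Proposition 7.** *In the setting of Theorem 6, suppose that we observe $T$ independent, identically distributed frames with finite sixth moments. There is an estimator such that $\operatorname{err}(\hat a,a)=O_P(T^{-1/2})$ for almost every $(\eta,a)$. The implied constant depends on $(\eta,a)$ and on the sixth moments.*

*Proof:* We use standard properties of semialgebraic sets [19]. The set $\Theta$ of pairs with the property in Theorem 6 is semialgebraic and has full measure. Let $\mathcal Y$ be its image under the polynomial map (1), and let $D=\dim\mathcal Y$. By semialgebraic choice, there is a semialgebraic map $\sigma:\mathcal Y\to V^n$ that returns a camera equivalent to the true one.

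Partition $\mathcal Y$ into finitely many $C^1$ cells on which $\sigma$ is $C^1$. The frontier of a cell has smaller dimension than the cell. So outside a semialgebraic subset of dimension less than $D$, the set $\mathcal Y$ coincides locally with one cell, and $\sigma$ is locally Lipschitz. The preimage of that subset is null, because the map (1) has rank $D$ almost everywhere.

The empirical correlations $\hat Y$ are within $O_P(T^{-1/2})$ of $Y$. Choose $Y'\in\mathcal Y$ with $\|Y'-\hat Y\|\le\operatorname{dist}(\hat Y,\mathcal Y)+1/T$, and return $\sigma(Y')$. Since $\|Y'-Y\|\le2\|\hat Y-Y\|+1/T$, the claim follows. ∎

## 6 ALGORITHM

When the pixels span $V$, calibration reduces to linear algebra. The algorithm borrows whitening and diagonalization from Cardoso's method for source separation [16], and proceeds one degree at a time, as in frequency marching [10, 11]. It uses the noiseless moments, including those with repeated indices. Under Poisson noise these are the factorial moments of the counts.

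We view $H_\ell$ as the homogeneous harmonic polynomials of degree $\ell$ in $s_1,s_2,s_3$.

**Algorithm 1** (calibration when the pixels span $V$)

1. Factor $\mathbb E\{yy^{\mathsf T}\}=PP^{\mathsf T}$ with $P\in\mathbb R^{n\times N}$. Let $\tilde Y$ be the third moment of $P^+y$.
2. Form $\Gamma_{ij}=\sum_{k,l}\tilde Y_{ikl}\tilde Y_{jkl}$. Let $v_1,v_2,v_3$ be an orthonormal basis of its three-dimensional eigenspace.
3. Form the matrices $X_k=\tilde Y(v_k,\cdot,\cdot)$ for $k=1,2,3$.
4. Define a linear map $\Psi:V\to\mathbb R^N$ by $\Psi e=\sum_kX_kv_k$, $\ \Psi s_k=v_k$, and $\Psi f=\sum_kX_k\Psi(\partial_kf)$ for $f\in H_\ell$, $\ell=2,\dots,L$.
5. Return the rows of $P\Psi$.

Suppose that $C=\mathbb E\{xx^{\mathsf T}\}$ is invertible, so that it is a filter. Let $\tilde B$ be the bispectrum of $C^{-1/2}x$. The contraction of step 2, applied to $\tilde B$, gives an equivariant operator. Let $\lambda_\ell$ be its eigenvalue on $H_\ell$.

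**Proposition 8.** *Let $L\ge1$ and let $C$ be invertible. Assume that $\lambda_\ell\ne\lambda_1$ for $\ell\ne1$, and that $B$ is nonzero on $H_1\times H_{\ell-1}\times H_\ell$ for $1\le\ell\le L$. Then, for every camera whose pixels span $V$, Algorithm 1 returns an equivalent camera. For fixed $C$, the two assumptions hold for almost every $B\in\mathcal I$.*

*Proof:* Let $A$ be the matrix with rows $a_i$. Then $AC^{1/2}=PO$ for an isometry $O:V\to\mathbb R^N$, which carries $\tilde B$ to $\tilde Y$. We use $O$ to identify the two spaces.

Every eigenspace of $\Gamma$ is a sum of spaces $H_\ell$, so $H_1$ is the only one of dimension three. Hence $v_k=cQs_k$ for some rotation $Q$ and some real $c\ne0$. Since $\tilde B$ is invariant, $Q^{-1}\Psi$ is equivariant, and it multiplies $H_\ell$ by a scalar $c_\ell$.

We have $c_1=c\neq0$, and $c_0\ne0$ by the assumption for $\ell=1$. For $\ell\ge2$, the map $f\mapsto\sum_ks_k\otimes\partial_kf$ identifies $H_\ell$ with its unique copy in $H_1\otimes H_{\ell-1}$. The nonzero equivariant map $H_1\otimes H_{\ell-1}\to H_\ell$ given by $\tilde B$ cannot vanish on that copy. By induction, $c_\ell\ne0$. Thus $\Psi\in G$, and the output $AC^{1/2}\Psi$ is equivalent to $A$.

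The assumptions say that finitely many polynomials in $B$ do not vanish. Those in the second assumption are nonzero, as the form $\int_{\mathbb S^2}fgz$ shows. For the first, a nonzero form supported on the degrees $(0,\ell,\ell)$ has $\lambda_\ell>0=\lambda_1$. ∎

*Ordinary cameras:* Suppose in addition that $a_i$ is a symmetric blur about a direction $d_i$, so that its degree-one part is a positive multiple of $d_i\cdot s$. The output then gives all the $d_i$ exactly, up to one orthogonal transformation. This holds for finitely many pixels and needs no monotonicity.

*Algorithm complexity:* Steps 2–4 take $O(N^4)$ arithmetic operations and one symmetric eigendecomposition.

## 7 CONCLUSIONS

Uniform random motion reveals more than lines of sight. In a generic environment, it determines the entire linear response of a generic band-limited camera, up to a rotation and an isotropic filter. The number of pixels that triple correlations need for this is of the order of the square root of the number of modes.

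*Future work:* The best constant lies between 2 and 36. We do not know a polynomial-time algorithm for $n<N$, nor how the constant in Proposition 7 grows with $L$. Non-uniform attitudes and near-field effects are outside our model.

## APPENDIX A: PROOF OF THEOREM 6

We solve the linearized problem exactly for one degenerate complex camera and scene. This bounds the dimension of the generic solution set for a first group of pixels. A second group then eliminates every false solution. Testing generic rank at a special point is standard, as in [10], and the passage from a dimension bound to uniqueness has an analogue for secant varieties [21]. The final step, through the Lie algebra of a cubic form, uses an idea found in [20].

All spaces are complexified until the last paragraphs, and $\langle\cdot,\cdot\rangle$ is extended bilinearly.

### A-1 Harmonics as polynomials

We use the classical model of harmonics as binary forms [17]. The space $H_k\otimes\mathbb C$ is identified with the space $\mathcal P_k$ of polynomials in $t$ of degree at most $2k$. The Lie algebra $\mathfrak r$ of rotations acts by
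$$f\mapsto vf'-kv'f,\qquad\deg v\le2.\tag{2}$$
The monomial $t^m$ has weight $m-k$, and $\langle t^m,t^{m'}\rangle\ne0$ exactly when $m+m'=2k$. Multiplication $\mathcal P_i\times\mathcal P_j\to\mathcal P_{i+j}$ is equivariant.

An invariant trilinear form on $\mathcal P_i\times\mathcal P_j\times\mathcal P_k$ vanishes unless $r=i+j-k$ lies between $0$ and $2\min(i,j)$. In that case it is a multiple of $\langle(f,g)_r,z\rangle$. Here $(f,g)_r$ is the transvectant, given in homogeneous coordinates $t=Y/X$ by
$$(f,g)_r=\sum_{m=0}^r(-1)^m\binom rm\,\partial_X^{r-m}\partial_Y^mf\cdot\partial_X^m\partial_Y^{r-m}g.$$
Write $[m]_r=m(m-1)\cdots(m-r+1)$. For $1\le r\le2\min(i,j)$, substitution gives
$$(1,t^{2j})_r=[2i]_r[2j]_r\,t^{2j-r},\tag{3}$$
$$(1,t^{2j})_r-(t,t^{2j-1})_r=r(2i+2j-r+1)[2i-1]_{r-1}[2j-1]_{r-1}\,t^{2j-r}.\tag{4}$$
Both are nonzero. The two pairs in (4) have the same product.

### A-2 A special scene and a special camera

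Put $M=L-2$. Call the degrees $1,\dots,M$ *low* and the degrees $M+1,M+2$ *top*. Define $B_*\in\mathcal I$ by $B_*(e,e,e)=1$ and
$$B_*(f,g,z)=\langle fg,z\rangle\quad\text{for }f\in\mathcal P_i,\ g\in\mathcal P_j,\ z\in\mathcal P_{i+j},$$
whenever $i,j$ are low and $i+j$ is top. On all other unordered triples of degrees, $B_*$ is zero.

**Lemma A-1.** *The complexification of every environment model takes the value $B_*$.*

*Proof:* The form $B_*$ is supported on triples of degrees with even sum, so it is $\mathrm O(3)$-invariant. It remains to write it as $B_h$. Let $\varepsilon_k\in\mathcal P_k$ be defined by $\langle\varepsilon_k,f\rangle=f(0)$. It is a multiple of $t^{2k}$. Let $h$ have component $e$ in degree zero, $\varepsilon_k$ in each low degree $k$, and the constant polynomial $2p+1$ in each top degree $p$.

These components have weights $0$, $k$ and $-p$. A triple of components contributes to
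$$B_h(f,g,z)=\int\langle h,Rf\rangle\langle h,Rg\rangle\langle h,Rz\rangle\,dR$$
only if its weights sum to zero. This leaves the degrees $(0,0,0)$, which give 1, and $(i,j,p)$ with $i+j=p$. In the latter case $\langle\varepsilon_i,Rf\rangle\langle\varepsilon_j,Rg\rangle=\langle\varepsilon_p,R(fg)\rangle$, and Schur orthogonality gives $\langle fg,z\rangle$. ∎

The special camera will span $W=\bigoplus_kW_k$. We set $W_k=\mathcal P_k$ if $k$ is zero or top, and
$$W_k=\operatorname{span}\{1,\ t,\ t^{2k-1},\ t^{2k},\ \pi_k\}$$
if $k$ is low, where $\pi_k\in\mathcal P_k$. The dimension $w$ of $W$ satisfies $4L\le w\le9L-9$.

**Lemma A-2.** *The $\pi_k$ can be chosen so that:*

*(a) all their coefficients are nonzero;*

*(b) for each top $p$, the products $W_jW_k$, over unordered pairs of low degrees with $j+k=p$, span $\mathcal P_p$, even after any two pairs are discarded;*

*(c) a form in $\mathcal I$ that vanishes at $(\pi_i,\pi_j,\pi_k)$ vanishes on $\mathcal P_i\times\mathcal P_j\times\mathcal P_k$.*

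*Proof:* These are finitely many Zariski-open conditions, so it suffices to satisfy each separately. Condition (a) is clear. For (c), the restrictions of $\mathcal I$ to given degrees form a space of dimension at most one. A nonzero restriction is nonzero at some $(\pi_i,\pi_j,\pi_k)$, by polarization if degrees repeat.

For (b), the monomials of a pair $\{j,k\}$ give the exponents $0,1,2$ and $2p-2,2p-1,2p$, and all exponents within 1 of $2j$ or $2k$. Together the pairs give every exponent. Discarding two pairs loses at most 12 exponents, and at least $\lfloor M/2\rfloor-2\ge12$ pairs remain. A remaining pair with $j\ge k$ can supply any one missing $t^m$. If $m\le2j$, take $\pi_j=t^m$ and multiply by $1$. Otherwise take $\pi_j=t^{m-2k}$ and multiply by $t^{2k}$. ∎

Fix such $\pi_k$. Then, for $x\in V$,
$$B_*(x,W_i,W_j)=0\ \text{ for all distinct }i,j\ge1\quad\Longrightarrow\quad x\in\mathcal P_0.\tag{5}$$
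Indeed, the degrees $(M+1-k,M+1)$ detect the low component $x_k$, and (b) detects the top components.

### A-3 The linearized problem

Let $\mathfrak f$ be the algebra of maps that are scalar on each $\mathcal P_k$. Consider the equation
$$B_*(uf,g,z)+B_*(f,ug,z)+B_*(f,g,uz)+\beta(f,g,z)=0\quad(f,g,z\in W),\tag{6}$$
whose unknowns are a linear map $u:W\to V$ and a form $\beta\in\mathcal I$. Each element of $\mathfrak r\oplus\mathfrak f$ gives a solution, with $\beta$ defined by imposing (6) on all of $V$. We call these solutions *trivial*.

**Lemma A-3.** *Every solution of (6) is trivial.*

*Proof:* Write $u_{k,i}:W_i\to\mathcal P_k$ for the blocks of $u$. We examine (6) one triple of degrees at a time. In each case, $b$ denotes the scalar that specifies $\beta$ on that triple, and the term is absent if there is no invariant form.

*Step 1: degree zero.* The arguments $(e,e,f)$ give $u_{0,i}=0$ for $i\ge1$. The arguments $(e,f,g)$, with $f$ and $g$ of distinct positive degrees, give $ue\in\mathcal P_0$ by (5). The arguments $(e,1,t^{2j})$ in degrees $(0,j,j)$, $j\ge1$, then show that $\beta$ vanishes there. After subtracting a trivial solution, $ue=0$ and $\beta(e,e,e)=0$.

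*Step 2: at least two top degrees.* On three top degrees, (6) says that $\beta=0$. Now let $j$ be low and let $p\le q$ be top. For $f\in W_j$, $z\in\mathcal P_p$ and $z'\in\mathcal P_q$, it reads
$$\langle f\,u_{p-j,q}z',z\rangle+\langle f\,u_{q-j,p}z,z'\rangle+b\,\langle(z',z)_{p+q-j},f\rangle=0,$$
where the first two terms are present only if $p-j$ and $q-j$, respectively, are low.

Take $z=t^{2p}$ and $z'=1$. The first term vanishes if $f(0)=0$, and the second vanishes if $\deg f<2j$. By (3), the third is $b$ times a nonzero multiple of the coefficient of $t^{j+q-p}$ in $f$. If $j>q-p$, let $f$ be $\pi_j$ with its two extreme terms removed. Otherwise $j=1$, $p=M+1$ and $q=M+2$, so the second term is absent, and we let $f=t^2$. In both cases $b=0$.

Next let $p=M+1$, let $z$ and $z'$ represent evaluation at points $t_0$ and $t_1$, and let $f=t-t_1$. We obtain $(t_0-t_1)(u_{p-j,q}z')(t_0)=0$ for all $t_0,t_1$. Evaluations span the dual of $\mathcal P_q$, so $u_{k,q}=0$ for all low $k$ and top $q$.

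*Step 3: three low degrees.* Fix a low $i$ and a top $p$. Among the low pairs $\{j,k\}$ with $j+k=p$, discard those for which $i+j$ or $i+k$ is top. There are at most two. For the others, (6) reads
$$\langle u_{p,i}f,gz\rangle+b\,\langle(g,z)_{p-i},f\rangle=0\qquad(f\in W_i,\ g\in W_j,\ z\in W_k).$$
Take $f=\pi_i$, and compare $(g,z)=(1,t^{2k})$ with $(t,t^{2k-1})$. Since $p-i\ge1$, formula (4) and property (a) give $b=0$. Then $u_{p,i}=0$ by (b). This holds for all $i$ and $p$, so (6) and (c) show that $\beta$ vanishes on all triples of low degrees.

*The remaining equations.* Let $i,j$ be low, let $p$ be top, and put $d=p-i-j$. Write $u^d_i=u_{i+d,i}$. For $f\in W_i$ and $g\in W_j$, equation (6) becomes an identity in $\mathcal P_p$:
$$(u_i^df)\,g+f\,(u_j^dg)+Z_{p,i+j}(fg)+b\,(f,g)_{-d}=0.\tag{7}$$
Here $Z_{p,q}:\mathcal P_q\to\mathcal P_p$ is the transpose of $u_{q,p}$ if $q$ is top, and is zero otherwise. The last term is absent if $d>0$. A block from a low degree to the degree $M+1$ may appear formally in (7), which is harmless because it is zero by Step 3.

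*Step 4: $d<0$.* Suppose first that the $Z$ term is zero. With $f=1$ and $g=t^{2j}$, the other three terms are a multiple of $t^{2j}$, a polynomial of degree at most $2j+2d$, and $b$ times a nonzero scalar multiple of $t^{2j+d}$. They share no monomial, so $b=0$ and $u_j^dt^{2j}=0$. Keeping $g=t^{2j}$ and varying $f$ gives $u_i^d=0$.

This argument applies to every instance of (7) with $d<0$, except those with $p=M+1$ and $d=-1$. Using $p=M+1$, it eliminates all blocks between low degrees with $d\le-2$. Using $p=M+2$, it eliminates $u_i^{-1}$ for $3\le i\le M$.

In the exceptional instances $i+j=M+2$. Unless $\{i,j\}=\{2,M\}$, they now read $Z_{M+1,M+2}(fg)+b(f,g)_1=0$. Formula (4) gives $b=0$, and (b) gives $Z_{M+1,M+2}=0$. The first argument then applies to $\{2,M\}$ as well, and eliminates its $b$ and the block $u_2^{-1}$.

*Step 5: $d>0$.* Fix $1\le d\le M-1$. Put $\kappa=M+1-d$, and $\gamma_i=u_i^d1$ for $1\le i\le\kappa$. By Step 3, $\gamma_\kappa=0$. Setting $f=g=1$ in (7), for the two values of $p$, gives
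$$\gamma_i+\gamma_{\kappa-i}=0\quad(1\le i<\kappa),\qquad\gamma_{i+1}+\gamma_{\kappa-i}=\delta\quad(0\le i<\kappa),$$
where $\delta=-Z_{M+2,\kappa+1}1$ does not depend on $i$. Hence $\gamma_1=\delta$ and $\gamma_{i+1}-\gamma_i=\delta$. It follows that $\kappa\delta=\gamma_\kappa=0$, so all $\gamma_i$ vanish. Now (7) with $p=M+1$ and $g=1$ gives $u_i^d=0$. For $d=1$ and $p=M+2$, property (b) then gives $Z_{M+2,M+1}=0$.

*Step 6: $d=0$.* At this point $u$ is block diagonal, and $\beta$ is supported on the triples $(i,j,p)$ with $i,j$ low and $p=i+j$ top. For nonzero $f\in W_i$, define the rational function $\varphi_i(f)=u_{i,i}f/f$. Equation (7) becomes
$$\varphi_i(f)+\varphi_j(g)+b_{ij}=-\frac{Z_{p,p}(fg)}{fg},\qquad i+j=p.\tag{8}$$
The right side depends only on $p$ and the product $fg$.

Comparing $(f,g)=(t,1)$ with $(1,t)$ gives $\varphi_i(t)-\varphi_i(1)=\varphi_j(t)-\varphi_j(1)$. The low degrees $i$ and $i+1$ are both paired with $M+1-i$, so this difference is one function $\rho$ for all low degrees. Comparing $(1,t^{2j})$ with $(t,t^{2j-1})$ shows that also $\varphi_j(t^{2j})-\varphi_j(t^{2j-1})=\rho$. In degree one, these relations say
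$$t\rho=u_{1,1}(t)-t\,u_{1,1}(1)=t^{-1}u_{1,1}(t^2)-u_{1,1}(t).$$
The first expression is a polynomial, and the second is $O(t^2)$ at infinity. So $v=t\rho$ is a polynomial of degree at most two. Subtracting the infinitesimal rotation (2) makes $\rho=0$.

Now put
$$\alpha_i=\varphi_i(1)=\varphi_i(t),\qquad\omega_i=\varphi_i(t^{2i-1})=\varphi_i(t^{2i}).$$
Each $\alpha_i$ is a polynomial, and each $\omega_i$ is bounded at infinity. In particular, $\alpha_1=\omega_1$ is constant. For low $i,j$ with $i+j=M$, compare $(t,t^{2j})$ in degrees $(i+1,j)$ with $(1,t^{2j+1})$ in degrees $(i,j+1)$:
$$\alpha_{i+1}+\omega_j+b_{i+1,j}=\alpha_i+\omega_{j+1}+b_{i,j+1}.\tag{9}$$
Thus $\alpha_{i+1}-\alpha_i$ is a bounded polynomial, and every $\alpha_i$ is constant. By (8), so are the two polynomials $Z_{p,p}1$. Subtracting an element of $\mathfrak f$ makes all these constants zero.

Then (8) gives $b_{ij}=0$, and (9) gives $\omega_j=\omega_1=0$. So $u$ annihilates $1,t,t^{2i-1},t^{2i}$ in every low degree $i$. For $i+j=M+1$, the products of these monomials span $\mathcal P_{M+1}$, as seen in the proof of Lemma A-2. Hence $Z_{M+1,M+1}=0$. Taking $g=1$ in (8) gives $u_{i,i}=0$, and (b) gives $Z_{M+2,M+2}=0$. We have reached $(u,\beta)=0$. ∎

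### A-4 From the special point to generic points

Fix a model, and let $\mathcal B$ be the Zariski closure of $\tau(\mathbb C^s)$. It is irreducible and contains $B_*$. Split the pixels into a first group $a_1,\dots,a_{n_0}$, with $n_0=3w+1$, and a second group $b_1,\dots,b_m$. Since $n\ge36L$, we have $m\ge w+1$.

Call a group of pixels *separating* for $B$ if the only $x\in V$ with $B(x,f,g)=0$ for all pairs $f,g$ of pixels with distinct indices in the group is $x=0$. For a linear map $U$ of $V$, put
$$U\cdot B=B(U\cdot,\cdot,\cdot)+B(\cdot,U\cdot,\cdot)+B(\cdot,\cdot,U\cdot).$$

**Lemma A-4.** *The following hold for all $(a,b,B)$ in a nonempty Zariski-open subset of $V^{n_0}\times V^m\times\mathcal B$.*

*(i) Both groups are separating for $B$.*

*(ii) If $U\cdot B\in\mathcal I$, then $U\in\mathfrak r\oplus\mathfrak f$.*

*(iii) The set $\mathcal F$ of pairs $(a',B')\in V^{n_0}\times\mathcal B$ with the same triple correlations as $(a,B)$ has dimension at most $L+4$.*

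*Proof:* Conditions (i) and (ii) are maximal-rank conditions, so one example of each suffices. By (5), a homogeneous basis of $W$ containing $e$, with a second copy of $e$ added, is separating for $B_*$. This gives (i).

If $U\cdot B_*\in\mathcal I$, Lemma A-3 lets us subtract an element of $\mathfrak r\oplus\mathfrak f$ so that $U|_W=0$ and $U\cdot B_*=0$. Then $B_*(Ux,W,W)=0$ for all $x$, and so $U=0$. This gives (ii).

For (iii), let $a^*$ consist of three copies of that basis and a fourth copy of $e$. Let $(\dot a,\beta)$ be in the kernel of the derivative of (1) at $(a^*,B_*)$. If pixels $i$ and $i'$ are copies of one vector, subtracting their equations gives
$$B_*(\dot a_i-\dot a_{i'},a^*_j,a^*_k)=0$$
for all distinct $j,k\notin\{i,i'\}$. The remaining pixels are separating, so $\dot a_i=\dot a_{i'}$. Thus $\dot a$ defines a linear map $u:W\to V$. Every triple of basis vectors, repetitions included, occurs on distinct pixels, so $(u,\beta)$ solves (6). By Lemma A-3, the fiber through $(a^*,B_*)$ has dimension at most $L+4$ at that point.

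We now use the fiber dimension theorem [18]. For a morphism from an irreducible variety, let $d_0$ be the dimension of the source minus that of the image. Then every component of every fiber has dimension at least $d_0$, and the whole fiber through each point of some dense open set has dimension $d_0$. On $V^{n_0}\times\mathcal B$, the first assertion gives $d_0\le L+4$, and the second gives (iii). ∎

### A-5 Global uniqueness

Fix $(a,B)$ satisfying (ii) and (iii), with $a$ separating. Consider a competitor $(a',B')\in\mathcal F$. We bound the set of second groups $b$ to which it *extends*, meaning that $(a',b',B')$ has the same triple correlations as $(a,b,B)$ for some $b'$.

Define $\Lambda x=(B(x,a_j,a_k))_{j<k}$, which is injective, and define $\Lambda'$ likewise from $(a',B')$. An extension must satisfy $\Lambda'b'_i=\Lambda b_i$ for all $i$.

If $\operatorname{im}\Lambda\not\subset\operatorname{im}\Lambda'$, every $b_i$ must lie in one fixed proper subspace. These $b$ have codimension at least $m$ in $V^m$.

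Otherwise $\Lambda'$ is injective and has the same image as $\Lambda$. Then $S=\Lambda'^{-1}\Lambda$ is invertible, and $b'_i=Sb_i$. Put
$$\Delta=B'(S\cdot,S\cdot,S\cdot)-B.$$
The group $b$ must lie in the cone defined by $\Delta(b_i,b_j,b_k)=0$ for $i<j<k$. If $\Delta\ne0$, choose $x$ with $\Delta(x,x,x)\ne0$. The cone meets the $m$-dimensional space of tuples $(c_1x,\dots,c_mx)$ where at most two $c_i$ are nonzero, which is a set of dimension two. Every component of the cone contains the origin, and codimensions of intersecting affine varieties are subadditive [18]. So the cone has codimension at least $m-2$.

Call a competitor *false* unless $S$ exists and $\Delta=0$. The pairs consisting of a false competitor and a group $b$ to which it extends form a constructible set. Since $m>4L$, its dimension is at most
$$(L+4)+mN-(m-2)<mN.$$
Hence no false competitor extends to a $b$ outside a proper algebraic subset of $V^m$.

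We return to real parameters. The real points of a proper complex algebraic subset form a null set, and $\tau(\mathbb C^s)$ is Zariski dense in $\mathcal B$. The conditions involved are semialgebraic, so Fubini's theorem applies. For almost every real $(\eta,a,b)$, with $B=\tau(\eta)$, the conclusions of Lemma A-4 hold and no false competitor extends.

Fix such a point, and let $(a',b',B')$ be any real solution in the model with the same triple correlations. Then there is a real invertible $S$ with $b'_i=Sb_i$ and $B'(S\cdot,S\cdot,S\cdot)=B$. The equations with one pixel in the first group and two in the second give
$$B(S^{-1}a'_j-a_j,b_k,b_l)=0\qquad(k<l).$$
The second group is separating, so $a'_j=Sa_j$ as well.

It remains to show that $S\in G$. Since $B'$ is invariant, every element of $S^{-1}\mathfrak rS$ annihilates $B$. By Lemma A-4(ii), $S^{-1}\mathfrak rS\subset\mathfrak r\oplus\mathfrak f$. Now $\mathfrak f$ is central in this sum and $[\mathfrak r,\mathfrak r]=\mathfrak r$, so taking commutators gives $S^{-1}\mathfrak rS=\mathfrak r$. Every automorphism of the real Lie algebra $\mathfrak{so}(3)$ is conjugation by a rotation. Hence $Q^{-1}S$ commutes with $\mathfrak r$ for some rotation $Q$. The $H_\ell$ are absolutely irreducible and pairwise inequivalent, so $Q^{-1}S$ is a filter. This proves Theorem 6. ∎
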